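\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}

\title{Optimal strategies for reject option classifiers\\ from a single product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that may abstain can be designed by pricing each rejection, by
bounding the selective risk, or by bounding the coverage. Franc, Prusa and
Voracek proved that all three models are solved by the Bayes classifier with a
randomized threshold on the conditional risk, and they described all optimal
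selection functions. We give a short, self-contained proof. The rules with
threshold $t$ are exactly the maximizers of the product
$\text{coverage}\times(t-\text{selective risk})$. At a positive maximum neither
factor can grow unless the other shrinks, which yields necessity and sufficiency
for both constrained models at once. The proof holds for every distribution and
recovers the original thresholds and acceptance probabilities. It also shows
that one necessary condition of the original statement fails in a degenerate
case, and it supplies the correct condition there.
\end{abstract}

\section{Introduction}

When a wrong prediction is expensive, it may be better to give none. The user of
a reject option classifier then has two quantities to weigh: how often the
classifier answers, called the coverage, and its mean loss when it does, called
the selective risk.

The cost-based model of \citet{chow70} settles the trade-off by charging a fixed
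price for a rejection, and it can be solved one input at a time. The
bounded-improvement model of \citet{pietraszek05} asks for the largest coverage
under a bound on the selective risk. The bounded-coverage model exchanges the
two roles. These two models couple the inputs through a ratio of integrals.

The main result of \citet[Section~2]{fpv21} is that the three models
nevertheless share their optimal strategies. It comes with necessary and
sufficient optimality conditions and with explicit constants. Its proof treats
each constrained model by a separate analysis of the ways in which the
conditions can be violated. Shorter arguments of the Neyman--Pearson type are
known for parts of the result, such as one model, one implication, or a
conditional risk without atoms.

This article makes two contributions.
\begin{enumerate}
\item We prove the whole result from one inequality, namely Chow's rule written
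as a bound on a product. A single comparison, the chain~\eqref{eq:chain}, serves
both constrained models and both implications. What remains is to check that the
stated thresholds meet the targets, and one limit does this for both models.
\item We correct the necessary condition for the bounded-coverage model. The
original condition is false exactly when the lowest level of the conditional
risk has probability greater than the target coverage. We prove it in all other
cases and describe all solutions in this one.
\end{enumerate}

Section~\ref{sec:models} states the models and the theorems.
Section~\ref{sec:related} compares the proof with earlier ones and credits its
ingredients, and Section~\ref{sec:conclusions} sums up. The complete proofs are
in Appendix~\ref{app:proofs}. The results of \citet{fpv21} on learning
uncertainty scores are a separate subject and are not treated here.

\section{Three Rejection Models and Their Optimal Strategies}\label{sec:models}

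Inputs $x\in\X$ and labels $y$ from a finite set $\Y$ have an arbitrary joint
distribution, and $\ell\colon\Y\times\Y\to[0,\infty)$ is a loss. All functions
are measurable. The symbols $\PP$ and $\E$ refer to the distribution of $x$, and
$\E[f;A]$ is the integral of $f$ over the event $A$.

A \emph{selective classifier} $(h,c)$ consists of a classifier
$h\colon\X\to\Y$ and a \emph{selection function} $c\colon\X\to[0,1]$. It answers
$h(x)$ with probability $c(x)$ and abstains otherwise. The \emph{conditional
risk}, the \emph{coverage} and the \emph{selective risk} are
\[
 r(x)=\sum_{y\in\Y}p(y\mid x)\,\ell(y,h(x)),\qquad
 \phi(c)=\E[c],\qquad
 R_S(h,c)=\frac{\E[rc]}{\phi(c)} .
\]
The last is defined only when $\phi(c)>0$, and we shorten it to $R(c)$ when $h$
is fixed. Note that $0\le r\le\max\ell$. The \emph{Bayes classifier} $h_B$ picks
at each $x$ a label minimizing the conditional risk, with ties broken by a fixed
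order on $\Y$.

For $t\in\RR\cup\{\infty\}$, let $\T_t$ be the set of selection functions
satisfying
\begin{equation}\label{eq:threshold}
 \E[c;\,r<t]=\PP(r<t)\qquad\text{and}\qquad \E[c;\,r>t]=0 .
\end{equation}
Equivalently, $c=1$ almost surely on $\{r<t\}$ and $c=0$ almost surely on
$\{r>t\}$. The \emph{randomized Bayes selection function} with threshold $t$ and
acceptance probability $\nu\in[0,1]$ is the following member of $\T_t$:
\[
 c_{t,\nu}(x)=\begin{cases}
 1&\text{if } r(x)<t,\\ \nu&\text{if } r(x)=t,\\ 0&\text{if } r(x)>t.
 \end{cases}
\]
Each problem below is posed over pairs $(h,c)$. Its version \emph{for known $h$}
fixes any classifier, Bayes or not, and optimizes over $c$ alone.

\subsection{Cost-based model}

\begin{problem}[Cost-based model]\label{p:cost}
For a reject cost $\varepsilon\ge0$, minimize
$R_B(h,c)=\E[rc+\varepsilon(1-c)]$.
\end{problem}

Since $R_B(h,c)=\varepsilon-\E[(\varepsilon-r)c]$, the following classical fact
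says that the solution set for known $h$ is $\T_\varepsilon$.

\begin{lemma}[Chow's rule]\label{l:chow}
Let $t\in\RR$ and $M_t=\E[t-r;\,r<t]$. Every selection function satisfies
$\E[(t-r)c]\le M_t$, with equality if and only if $c\in\T_t$.
\end{lemma}

When $\phi(c)>0$, the left-hand side factors, and the lemma reads
\begin{equation}\label{eq:product}
 \phi(c)\,\bigl(t-R(c)\bigr)\le M_t,
 \qquad\text{with equality if and only if } c\in\T_t .
\end{equation}
Each of the next two models bounds one factor of this product from below and
maximizes the other. This is why they are solved by Chow's rule.

\subsection{Bounded-improvement model}

\begin{problem}[Bounded-improvement model]\label{p:risk}
For a target risk $\lambda\ge0$, maximize $\phi(c)$ subject to
$R_S(h,c)\le\lambda$.
\end{problem}

For known $h$, the problem is feasible if and only if $\PP(r\le\lambda)>0$.
Indeed, $c_{\lambda,1}$ is then feasible, while otherwise
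$\E[(r-\lambda)c]>0$ whenever $\phi(c)>0$. Put
\[
 \rho(A)=\E[r-\lambda;\,A],\qquad
 \gamma=\sup\{a\mid\rho(r\le a)\le0\},\qquad
 b=\gamma-\lambda\in[0,\infty].
\]

\begin{theorem}\label{t:risk}
Suppose that Problem~\ref{p:risk} for known $h$ is feasible. Its solutions are
exactly the functions $c\in\T_\gamma$ with
\begin{equation}\label{eq:riskcond}
 \E[c;\,r=\gamma]=\begin{cases}
 -\rho(r<\gamma)/b&\text{if } b>0,\\
 \PP(r=\lambda)&\text{if } b=0,
 \end{cases}
\end{equation}
where division by $b=\infty$ gives $0$. One solution is $c_{\gamma,\tau}$, where
\[
 \tau=\begin{cases}
 1&\text{if }\rho(r=\gamma)=0,\\
 -\rho(r<\gamma)/\rho(r=\gamma)&\text{if }\rho(r=\gamma)>0 .
 \end{cases}
\]
\end{theorem}

The two equations~\eqref{eq:threshold} at $t=\gamma$, together
with~\eqref{eq:riskcond}, are the three conditions of
\citet[Section~2.2]{fpv21}, and $b,\gamma,\tau$ are their constants.
Remark~\ref{r:zero} covers infeasible instances under the convention that
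rejecting everything is allowed.

\subsection{Bounded-coverage model}

\begin{problem}[Bounded-coverage model]\label{p:cov}
For a target coverage $0<\omega\le1$, minimize $R_S(h,c)$ subject to
$\phi(c)\ge\omega$.
\end{problem}

The threshold is now the quantile
$\beta=\inf\{a\mid\PP(r<a)\ge\omega\}$, which lies in $[0,\max\ell]$.

\begin{theorem}\label{t:cov}
If $\PP(r<\beta)>0$, the solutions of Problem~\ref{p:cov} for known $h$ are
exactly the functions $c\in\T_\beta$ with
\begin{equation}\label{eq:covcond}
 \E[c;\,r=\beta]=\omega-\PP(r<\beta).
\end{equation}
If $\PP(r<\beta)=0$, the same holds with ``$\ge$'' in place of equality
in~\eqref{eq:covcond}. In both cases one solution is $c_{\beta,\kappa}$, where
\[
 \kappa=\begin{cases}
 0&\text{if }\PP(r=\beta)=0,\\
 \bigl(\omega-\PP(r<\beta)\bigr)/\PP(r=\beta)&\text{otherwise.}
 \end{cases}
\]
\end{theorem}

\citet[Section~2.3]{fpv21} require equality in~\eqref{eq:covcond} in all cases.
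Since $\E[c;\,r=\beta]\le\PP(r=\beta)$, their statement coincides with
Theorem~\ref{t:cov} unless $\PP(r<\beta)=0$ and $\PP(r=\beta)>\omega$. In that
case their conditions are sufficient but not necessary, because $c_{\beta,1}$ is
optimal and violates the equality.\footnote{The strict inequality in the last
display of Case~3 in their Appendix~A.5 then reads $0<0$. All references to
their statements and proofs are to the 2021 arXiv text.}

\begin{example}
Let $x$ be uniform on $[0,1]$. Let a binary label be constant on $[0,\frac12]$
and a fair coin elsewhere, and take the $0/1$ loss, $h=h_B$ and
$\omega=\frac14$. Then $\beta=0$. Accepting exactly $[0,\frac12]$ is feasible
and has zero selective risk, so it is optimal. Yet the two sides
of~\eqref{eq:covcond} are $\frac12$ and $\frac14$.
\end{example}

\subsection{Summary}

Letting the classifier vary gives the equivalence of the three models.

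\begin{theorem}\label{t:main}\leavevmode
\begin{enumerate}
\item[(i)] In each of Problems~\ref{p:cost}--\ref{p:cov}, optimality of $(h,c)$
implies optimality of $(h_B,c)$. The pair $(h_B,c)$ is optimal if and only if
$c$ is optimal for known $h=h_B$.
\item[(ii)] Each of the three problems, when feasible, is solved by
$(h_B,c_{t,\nu})$. Here $r$ is the conditional risk of $h_B$, and $(t,\nu)$
equals $(\varepsilon,\nu)$ with any $\nu\in[0,1]$, $(\gamma,\tau)$ and
$(\beta,\kappa)$, respectively.
\item[(iii)] For known $h$, all solutions of Problem~\ref{p:risk} solve
Problem~\ref{p:cost} with $\varepsilon=\gamma$, or with $\varepsilon=\max\ell$
if $\gamma=\infty$. All solutions of Problem~\ref{p:cov} solve it with
$\varepsilon=\beta$. Conversely, if $\PP(r<\varepsilon)>0$, each solution $c$ of
Problem~\ref{p:cost} solves Problem~\ref{p:risk} with $\lambda=R(c)$ and
Problem~\ref{p:cov} with $\omega=\phi(c)$.
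\end{enumerate}
\end{theorem}

\section{Related Works}\label{sec:related}

Apart from the correction, the optimality conditions and the equivalence are due
to \citet{fpv21}, who extended the analysis of the bounded-improvement model in
\citet{fp19}. For that model their proof uses three lemmas on strict integral
inequalities and then refutes a violation of each condition in turn. For the
bounded-coverage model it starts afresh, with two exchanges of probability mass
and a rescaling. Lemma~\ref{l:product} below replaces both analyses.
Lemma~\ref{l:limit} adds a point left implicit there, that $\tau$ and $\kappa$
lie in $[0,1]$.

A prescribed rejection rate was studied by \citet{chow57} and
\citet{denis20} under continuity assumptions. \citet{shekhar19} removed these by
randomization, for two classes and an error that is not divided by the coverage.
\citet{ndaoud24} minimize the selective risk at a fixed coverage. To pass to a
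target risk, they prove that the optimal risk is a continuous and monotone
function of the coverage. Our proof needs neither property.

The closest short arguments compare a threshold rule with a competitor in the
manner of \citet{np33}. A bound on the selective risk has the same form as a
bound on the marginal false discovery rate, for which the oracle threshold rule
goes back to \citet{sun07}. \citet{bai26} use the comparison for selective
prediction with a non-atomic score. \citet[Lemma~1]{gu26} obtain optimality and
uniqueness under a marginal false discovery constraint when the threshold
carries no atom. The preprint \citet[Proposition~15]{crbh} allows ties and proves
that some threshold rule is optimal, without describing all optimal rules. These
arguments rest on the same pointwise inequality as ours. The product form removes
the need to run the comparison once for each model, and also the further step
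from coverage equal to $\omega$ to coverage at least $\omega$.

There are also broader frameworks. \citet{pf24} characterize the solutions of a
general constrained binary decision problem. \citet{paplham26} treat coverage,
risk and regret jointly through the Karush--Kuhn--Tucker conditions of each
formulation, for continuously distributed scores. These works cover problems
that ours does not. For the three models considered here, no duality theorem or
general characterization is required.

The ingredients of our proof are classical. Lemma~\ref{l:chow} is the rule of
\citet{chow70}. Lemma~\ref{l:limit} is the usual construction of a randomized
test of exact size \citep[Theorem~3.2.1]{lehmann05}. Solved for $R(c)$ or for
$\phi(c)$, inequality~\eqref{eq:product} is the lower-tail form of the bounds
behind the variational formulas for conditional value-at-risk \citep{ru02} and
buffered probability of exceedance \citep{mu18}. That a maximizer of a positive
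product is Pareto optimal is familiar from the bargaining solution of
\citet{nash50}. What we contribute is the use of this product to identify the
solution sets of both models in one step, and the resulting correction.

\section{Conclusions}\label{sec:conclusions}

The cost-based model maximizes a product of two factors, and each constrained
model maximizes one of them under a lower bound on the other. This accounts for
the equivalence found by \citet{fpv21} and for their optimality conditions. It
also explains the exception. When the maximal product is zero, the selective
risk of a threshold rule no longer determines its coverage, so an optimal rule
may exceed the target coverage.

\appendix
\section{Proofs of the results of Section~\ref{sec:models}}\label{app:proofs}

Beyond linearity of the integral, we use two facts: the bounded convergence
theorem, and that a non-negative function has integral zero exactly when it
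vanishes almost surely. The classifier $h$ is fixed until
Section~\ref{app:main}.

\subsection{Proof of Lemma~\ref{l:chow}}

We have
\[
 M_t-\E[(t-r)c]=\E[(t-r)(1-c);\,r<t]+\E[(r-t)c;\,r>t].
\]
Both integrands are non-negative on their events, and both vanish there almost
surely if and only if $c\in\T_t$. \qed

\subsection{Two lemmas common to both constrained models}

The first lemma contains all the optimization.

\begin{lemma}\label{l:product}
Let $t\in\RR$.
\begin{enumerate}
\item[(a)] Suppose $\PP(r<t)>0$. Take $c_0\in\T_t$ and put $\omega=\phi(c_0)$,
$\lambda=R(c_0)$. With these targets, Problems~\ref{p:risk} and~\ref{p:cov} have
the same solution set, namely
\[
 \{c\in\T_t\mid R(c)=\lambda\}=\{c\in\T_t\mid\phi(c)=\omega\}.
\]
\item[(b)] Suppose $\PP(r<t)=0$. If $\phi(c)>0$, then $R(c)\ge t$, with equality
if and only if $c\in\T_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) is~\eqref{eq:product} with $M_t=0$. In part (a) we have $M_t>0$. By
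Lemma~\ref{l:chow}, every member of $\T_t$ then has positive coverage, and
$M_t=\omega(t-\lambda)$ with both factors positive.

The function $c_0$ is feasible in both problems. In either of them, $c$ is
feasible and at least as good as $c_0$ exactly when $\phi(c)\ge\omega$ and
$R(c)\le\lambda$. For such a $c$, inequality~\eqref{eq:product} gives
\begin{equation}\label{eq:chain}
 M_t=\omega\,(t-\lambda)\le\phi(c)\,(t-\lambda)
 \le\phi(c)\,\bigl(t-R(c)\bigr)\le M_t ,
\end{equation}
which forces $\phi(c)=\omega$ and $R(c)=\lambda$. Hence these two equations
describe the solutions of either problem. Finally, $c\in\T_t$ means
$\phi(c)(t-R(c))=\omega(t-\lambda)$, so any two of the statements $c\in\T_t$,
$\phi(c)=\omega$ and $R(c)=\lambda$ imply the third.
\end{proof}

The second lemma provides a function $c_0$ that meets a given target.

\begin{lemma}\label{l:limit}
Let $g\colon\X\to\RR$ be bounded and let $t,m\in\RR$. Suppose that
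$\E[g;\,r\le a]$ is at most $m$ for all $a<t$ and at least $m$ for all $a>t$.
Put $u=\E[g;\,r<t]$ and $v=\E[g;\,r=t]$. Then $u\le m\le u+v$. Consequently
$\E[g\,c_{t,\nu}]=m$ holds with $\nu=(m-u)/v\in[0,1]$ if $v>0$, and with every
$\nu\in[0,1]$ if $v=0$.
\end{lemma}

\begin{proof}
By bounded convergence, $\E[g;\,r\le a]$ tends to $u$ as $a\uparrow t$ and to
$u+v$ as $a\downarrow t$. Moreover, $\E[g\,c_{t,\nu}]=u+\nu v$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:risk}}

The function $a\mapsto\rho(r\le a)$ is non-positive for $a\le\lambda$ and
non-decreasing for $a\ge\lambda$. So $\gamma\ge\lambda$, and the function is
non-positive for $a<\gamma$ and positive for $a>\gamma$.

If $\gamma=\infty$, taking $a=\max\ell$ shows that the constant
$1=c_{\infty,\tau}$ is feasible. The solutions are then the functions equal to
$1$ almost surely. They form $\T_\infty$, and~\eqref{eq:riskcond} reads $0=0$.

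Let $\gamma<\infty$. Lemma~\ref{l:limit} with $(g,t,m)=(r-\lambda,\gamma,0)$
gives
\begin{equation}\label{eq:hit}
 \rho(r\le\gamma)\ge0,\qquad \tau\in[0,1],\qquad
 \E[(r-\lambda)\,c_{\gamma,\tau}]=0 .
\end{equation}

If $b>0$, then $\PP(r<\gamma)\ge\PP(r\le\lambda)>0$ and
$R(c_{\gamma,\tau})=\lambda$. By Lemma~\ref{l:product}(a) with
$c_0=c_{\gamma,\tau}$, the solutions are the functions $c\in\T_\gamma$ with
$R(c)=\lambda$. This equation is~\eqref{eq:riskcond}, because on $\T_\gamma$ we
have $\E[(r-\lambda)c]=\rho(r<\gamma)+b\,\E[c;\,r=\gamma]$.

If $b=0$, then $\rho(r\le\lambda)\ge0$ forces $\PP(r<\lambda)=0$. By
Lemma~\ref{l:product}(b), the feasible functions are the members of $\T_\lambda$
with positive coverage. Their coverage is $\E[c;\,r=\lambda]$. Its largest value
is $\PP(r=\lambda)$, attained by $c_{\lambda,1}=c_{\gamma,\tau}$. \qed

\begin{remark}\label{r:zero}
The proof in \citet{fpv21} writes the constraint as $\E[(r-\lambda)c]\le0$,
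which admits zero coverage. This affects the solutions only if
$\PP(r\le\lambda)=0$, and Theorem~\ref{t:risk} holds then too. Indeed, up to null
sets the only feasible function is $0$, and $\gamma<\infty$. The conditions of
the theorem imply $\E[(r-\lambda)c]=0$, so no other function satisfies them. They
are satisfied by $c_{\gamma,\tau}$, since~\eqref{eq:hit} did not use feasibility.
\end{remark}

\subsection{Proof of Theorem~\ref{t:cov}}

For $a>\beta$ we have $\PP(r\le a)\ge\omega$. For $a<\beta$ we have
$\PP(r\le a)\le\PP\bigl(r<\frac{a+\beta}{2}\bigr)<\omega$. Lemma~\ref{l:limit}
with $(g,t,m)=(1,\beta,\omega)$ thus gives $\kappa\in[0,1]$ and
$\phi(c_{\beta,\kappa})=\omega$.

If $\PP(r<\beta)>0$, Lemma~\ref{l:product}(a) with $c_0=c_{\beta,\kappa}$ shows
that the solutions are the functions $c\in\T_\beta$ with $\phi(c)=\omega$. If
$\PP(r<\beta)=0$, Lemma~\ref{l:product}(b) shows that $c_{\beta,\kappa}$ attains
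the least possible selective risk $\beta$, and that the solutions are the
functions $c\in\T_\beta$ with $\phi(c)\ge\omega$. These are the stated
conditions, because on $\T_\beta$ we have
$\phi(c)=\PP(r<\beta)+\E[c;\,r=\beta]$. \qed

\subsection{Proof of Theorem~\ref{t:main}}\label{app:main}

Replacing $h$ by $h_B$ does not increase $r$ at any point. It therefore
increases neither $R_B$ nor $R_S$, and it leaves $\phi$ unchanged. In each
problem a feasible pair thus stays feasible and becomes no worse, which proves
(i). Part (ii) follows from (i) by applying Lemma~\ref{l:chow} and
Theorems~\ref{t:risk} and~\ref{t:cov} to $h_B$.

For (iii), the solution set of Problem~\ref{p:cost} is $\T_\varepsilon$. The
solutions of the other two problems lie in $\T_\gamma$ and $\T_\beta$,
respectively, and $\T_\infty\subseteq\T_{\max\ell}$. The converse is
Lemma~\ref{l:product}(a) with $t=\varepsilon$. \qed

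\end{document}
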